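# "How Much Do Your Friends Know?": The Minimax Error of Neighborhood Expectation Polling with Independent Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In neighborhood expectation polling (NEP), each respondent reports the fraction of her friends who hold a binary label. This paper determines how accurate $k$ such reports can be when the labels are i.i.d. with unknown mean. Over connected networks with $n$ nodes and average degree at least $d$, the minimax mean squared error is
$$\frac{1+o(1)}{4\min\{kd,\sqrt{nd}\}}$$
as $d\to\infty$ with $d=o(n)$, uniformly in $k$. The lower bound holds for adaptive, nonlinear polls that know the network. Thus, in the worst case, polling everybody is no better than polling $\sqrt{n/d}$ people. A simple modification of random walk polling comes within a factor $2+o(1)$ of the optimum. When $d$ and $k$ are at most a small constant times $n$, we obtain two further tight rates. On networks of degeneracy at most $r$, where $d\le r\le\sqrt{nd}$, the error is $\Theta(1/(kd)+r^{1/3}(nd)^{-2/3})$. If respondents also reveal their own labels and $k\ge\sqrt{nd}$, the best worst-case error is within a constant factor of that of classical intent polling.

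**Index Terms:** opinion polling, friendship paradox, minimax lower bounds, effective sample size, social sampling

## 1 Introduction

This paper studies the limits of polling people about their friends. Nettasinghe and Krishnamurthy [1] introduced NEP and proposed choosing respondents by the friendship paradox [2]. For independent labels, their variance formula makes $k$ random friends as informative as $k\bar d$ directly polled people, where $\bar d$ is the average degree. We ask how long this gain can last as $k$ grows, and whether any other poll can do better.

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes. The labels $f(v)$ are i.i.d. Bernoulli($p$), are drawn once, and $p$ is unknown. The target and the NEP response of a node $v$ are
$$\bar f=\frac1n\sum_{v\in V}f(v),\qquad q(v)=\frac1{d(v)}\sum_{u\in\mathcal N(v)}f(u).$$
A *$k$-poll* queries at most $k$ nodes and outputs an estimate $T$. It may know $G$, use randomness, and choose each query after seeing the earlier responses. In a *mixed* poll, each respondent also reveals her own label.

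**Problem Definition.** For an integer $d\geq1$, let $\mathcal G(n,d)$ be the set of connected $n$-node graphs with average degree at least $d$. Determine the largest value over $G\in\mathcal G(n,d)$ of
$$R_k(G)=\inf_{k\text{-polls}}\ \sup_{p}\ \mathbb E_p(T-\bar f)^2,$$
and of the analogous risk $R_k^+(G)$ for mixed polls.

### 1.1 Context

**Why independent labels?** They remove homophily and systematic degree-label correlation, the two sources of error illustrated in [1]. The limits found here come from overlapping neighborhoods alone. The lower bounds also hold for worst-case fixed labels, since a worst case is at least an average.

**Why give the pollster the graph?** This makes the lower bounds apply to both settings of [1]: random walk access (case 1) and uniform node sampling (case 2). Our algorithms for these two cases use only local information and, in some cases, the size of the network.

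### 1.2 Main Results and Organization

Write $K^*=\min\{kd,\sqrt{nd}\}$. All results assume i.i.d. labels.

- **The minimax risk (Theorem 8).** If $d\to\infty$ and $d=o(n)$, the worst-case value of $R_k$ is $(1+o(1))/(4K^*)$, uniformly in $k$. Intent polling with $K^*$ uniformly sampled respondents has worst-case error about $1/(4K^*)$. So the $d$-fold gain can be guaranteed up to $k=\sqrt{n/d}$, and further respondents add nothing to the guarantee.

- **Sparse networks (Theorem 9).** If $d\le cn$ and the degeneracy is at most $r$, with $d\le r\le\sqrt{nd}$, the risk is $\Theta(1/(kd)+r^{1/3}(nd)^{-2/3})$. For trees and planar graphs this is $\Theta(1/k+n^{-2/3})$.

- **Mixed polls (Theorem 10).** If $d,k\le cn$, the worst-case value of $R_k^+$ is $\Theta(1/(k+K^*))$.

- **Algorithms (Theorems 2–4).** In case 1, a rule that checks the sample for a high-degree node is within a factor $2+o(1)$ of Theorem 8. Least squares attains the rate of Theorem 9 without knowing $r$. In case 2, the error $O(1/K^*)$ is attained on graphs of *minimum* degree at least $d$, for $k\ge2$.

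We also show that the comparison of mean squared errors in [1, Theorem 3] fails when the labels are drawn once (Sec. 6.1).

**Organization:** Sec. 2 defines the effective sample size. Sec. 3 gives the algorithms and Sec. 4 proves the upper bounds. Sec. 5 constructs the extremal networks and proves the minimax theorems. Sec. 6 relates the results to [1].

**Notation:** The letters $c$ and $C$ denote small and large positive absolute constants. Vector norms are Euclidean.

| Symbol | Meaning |
|---|---|
| $A$, $a_v$ | adjacency matrix and its column at $v$ |
| $b_v$ | $a_v/d(v)$, so that $q(v)=b_v^Tf$ and $\lVert b_v\rVert^2=1/d(v)$ |
| $M$, $\bar d$, $\Delta$ | sum of degrees, average degree $M/n$, maximum degree |
| $\sigma^2$ | $p(1-p)$ |
| $f(B)$ | $\sum_{v\in B}f(v)$ |
| $X$ | uniformly random node |
| $Y$ | random friend: $\mathbb P(Y=v)=d(v)/M$ |
| $Z$ | uniformly random neighbor of a uniformly random node |

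A graph has *degeneracy* at most $r$ if every nonempty subgraph has a node of degree at most $r$. This implies $\bar d\le2r$.

### 1.3 Related work

Social sampling [3] gives unbiased estimators and variance bounds for fixed labels. The closest lower bound we know is that of Díaz-Aranda et al. [4] for the network scale-up method. They construct two adversarial labelings with identical responses, which forces a multiplicative error $\Omega(\sqrt n)$ even in a census. Their graph is a clique with one pendant node per member and one further node joined to the whole clique. Our sharp example enlarges the pendant nodes and the further node into blocks. Their argument concerns two particular labelings and gives no bound for random labels.

The mechanism behind our examples, in which many reports share one unobserved source, is the *information confounding* of Dasaratha and He [5, Example 2]. They study Gaussian signals on directed acyclic networks and also measure accuracy in numbers of signals. Babichenko and Garber [6] identify the kernel of the observation matrix as an obstruction to aggregating forecasts. Here the pollster may query anyone, including the shared source, and friendship is symmetric. Symmetry is what makes the matching guarantee on every network possible.

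Several tools are borrowed. Generalized least squares was used for network samples by Roch and Rohe [7]. Splitting nodes at degree $\sqrt M$ is common in sublinear algorithms [8]. Theorem 5 uses Maurey's sampling argument [9]. The two elementary eigenvalue bounds used below appear in [10] and [11].

## 2 What is the Effective Sample Size of a Poll?

For a nonempty set $S$ of respondents, let $\mathcal L(S)$ be the span of $\{a_v:v\in S\}$, and let $\Pi_S$ be the orthogonal projection onto it. Define the *effective sample size*
$$K(S)=\|\Pi_S\mathbf 1\|^2=\max_{y\in\mathcal L(S)}\big(2\cdot\mathbf 1^Ty-\|y\|^2\big).\tag{1}$$
It increases with $S$, and $K(\{v\})=d(v)$.

**Lemma 1.** *Let $x\in\mathcal L(S)$ satisfy $\mathbf 1^Tx=1$. Then $x^Tf$ is a linear combination of the responses of $S$, and*
$$\mathbb E_p(x^Tf-\bar f)^2=\sigma^2\big(\|x\|^2-1/n\big).$$
*The least possible value of $\|x\|^2$ is $1/K(S)$.*

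*Proof.* The error $(x-\mathbf 1/n)^Tf$ has mean zero and variance $\sigma^2\|x-\mathbf 1/n\|^2=\sigma^2(\|x\|^2-1/n)$. Also $1=(\Pi_S\mathbf 1)^Tx\le\sqrt{K(S)}\,\|x\|$, with equality at $x=\Pi_S\mathbf 1/K(S)$. ∎

Whenever $S$ and $x$ are chosen independently of the labels, the mean squared error (MSE) is therefore at most $\sigma^2\,\mathbb E\|x\|^2$.

## 3 NEP Algorithms That Look for Hubs

A hub, meaning a node of high degree, harms a plain average because its label enters many responses. But a hub is also an excellent respondent, and the friendship paradox makes it easy to find.

### 3.1 Case 1 – Sampling Friends using Random Walks

As in [1], we take the walks to be fully mixed, so the respondents $Y_1,\dots,Y_k$ are independent copies of $Y$.

> **Algorithm 1: Hub rule.** The input includes $M$ and the respondents' degrees.
> 1. If some $Y_i$ has degree greater than $\sqrt M$, output $q(Y_i)$ for the first such $i$.
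> 2. Otherwise output $\frac1k\sum_iq(Y_i)$.

> **Algorithm 2: Least squares.** The input includes the respondents' friend lists.
> 1. Let $S=\{Y_1,\dots,Y_k\}$.
> 2. Output $(\Pi_S\mathbf 1)^Tf/K(S)$, computed from the responses as in Lemma 1.

The weights in Algorithm 2 depend only on the respondents' degrees and numbers of mutual friends.

### 3.2 Case 2 – Sampling Random Nodes and Their Friends

> **Algorithm 3: Hub rule with uniform sampling.** The input includes $n$ and a lower bound $d$ on the minimum degree. Let $j=\lfloor k/2\rfloor$.
> 1. Independently sample $X_1,\dots,X_j$ distributed as $X$ and $Z_1,\dots,Z_j$ distributed as $Z$. Ask each $Z_i$ for her degree.
> 2. If some $Z_i$ has degree greater than $\sqrt{nd}$, output $q(Z_i)$ for the first such $i$.
> 3. Otherwise output $\frac1j\sum_iq(X_i)$.

## 4 Statistical Analysis of the Estimates

Theorems 2–4 analyze the three algorithms. Theorem 5 obtains the sharp constant when the graph is known.

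### 4.1 Unknown Networks

Given a threshold $\tau$, put $H=\{v:d(v)>\tau\}$ and $L=V\setminus H$. Let $d_L(v)$ be the number of neighbors of $v$ in $L$.

**Theorem 2.** *On every connected graph and for every $k\geq1$, Algorithms 1 and 2 satisfy*
$$\mathrm{MSE}\le\sigma^2\Big(\frac1{k\bar d}+\frac1{\sqrt M}\Big).$$

*Proof.* We first derive a bound valid for any threshold $\tau$. Let $\eta=\mathbb P(Y\in H)$, let $x=\frac1j\sum_{i\le j}b_{Y_i}$, and let $\mathcal E$ be the event that $Y_1,\dots,Y_j$ all lie in $L$. We have $\mathbb E[1/d(Y)]=1/\bar d$, and the vector $\mathbb E[b_Y;Y\in L]$ has entries $d_L(v)/M$. Expanding the square gives
$$\mathbb E[\|x\|^2;\mathcal E]\le\frac{(1-\eta)^{j-1}}{j\bar d}+\frac{j-1}j(1-\eta)^{j-2}\sum_{v\in V}\frac{d_L(v)^2}{M^2}.$$
Terms with the factor $j-1$ are absent when $j=1$.

The nodes of $H$ contribute at most $n\cdot\eta M/M^2=\eta/\bar d$ to the last sum. Moreover
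$$(1-\eta)^{j-1}+(j-1)\eta(1-\eta)^{j-2}\le1,\tag{2}$$
since the left side is a binomial probability. Hence
$$\mathbb E[\|x\|^2;\mathcal E]\le\frac1{j\bar d}+\frac{j-1}j(1-\eta)^{j-2}\sum_{v\in L}\frac{d_L(v)^2}{M^2}.\tag{3}$$

Now take $j=k$ and $\tau=\sqrt M$. Then $|H|\le\eta\sqrt M$, so
$$\sum_{v\in L}d_L(v)=M-2\eta M+\mathbf 1_H^TA\mathbf 1_H\le(1-\eta)^2M.$$
Since $d_L(v)\le\sqrt M$ on $L$, the last term in (3) is at most $(1-\eta)^k/\sqrt M$.

Outside $\mathcal E$, which has probability $1-(1-\eta)^k$, Algorithm 1 uses a weight vector of squared norm at most $1/\sqrt M$. Adding the two contributions proves the bound for Algorithm 1. By Lemma 1, Algorithm 2 is at least as accurate. ∎

**Theorem 3.** *On every connected graph of degeneracy at most $r$, Algorithm 2 satisfies*
$$\mathrm{MSE}\le\sigma^2\Big(\frac{36}{k\bar d}+\frac{9r^{1/3}}{M^{2/3}}\Big).$$

*Proof.* We bound $\mathbb E[1/K(S)]$. For $k=1$ it equals $1/\bar d$. For $k\ge2$, take two disjoint batches of $j=\lfloor k/2\rfloor$ samples and put
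$$\tau=(M^2/r)^{1/3},\qquad\beta=\frac1{j\bar d}\le\frac3{k\bar d},\qquad\Sigma=\sum_{v\in L}d(v)^2,\qquad\eta=\mathbb P(Y\in H).$$
Since $M\le2rn$, we have $\tau^3\le2nM$, and so $\tau\le2n$.

Let $\mathcal E_i$ be the event that batch $i$ lies in $L$. Outside $\mathcal E_1\cap\mathcal E_2$ we have $1/K(S)\le1/\tau$. Let $x$ be the average of the vectors $b_{Y_i}$ in batch 1. By (3),
$$\mathbb E[\|x\|^2;\mathcal E_1]\le\beta+\Sigma/M^2.$$
This proves the theorem unless $\Sigma/M^2>\max\{\beta,1/\tau\}$, which we now assume.

Put $m=j\Sigma/M$ and define
$$y=\frac1m\sum_{i\in\text{batch 2}}a_{Y_i}\mathbf 1\{Y_i\in L\},\qquad x'=y+(1-\mathbf 1^Ty)\,x.$$
Then $x'\in\mathcal L(S)$ and $\mathbf 1^Tx'=1$. Also $\mathbb E[\mathbf 1^Ty]=1$ and $\operatorname{Var}(\mathbf 1^Ty)\le n/m$. The batches are independent, so
$$\mathbb E[\|x'\|^2;\mathcal E_1\cap\mathcal E_2]\le2\,\mathbb E[\|y\|^2;\mathcal E_2]+2\cdot\frac nm\cdot\frac{2\Sigma}{M^2}=2\,\mathbb E[\|y\|^2;\mathcal E_2]+4\beta.\tag{4}$$

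Let $g$ be the degree vector with its entries on $H$ set to zero. Expanding the square gives
$$\mathbb E[\|y\|^2;\mathcal E_2]\le\frac1m+\frac{j-1}j(1-\eta)^{j-2}\frac{\|Ag\|^2}{\Sigma^2}.\tag{5}$$
We bound three contributions to (5), each time using $\Sigma>M^2/\tau$.

*The first term.* We have $1/m\le\tau/(jM)\le2\beta$.

*Coordinates in $L$.* Orient $G[L]$ with out-degrees at most $r$. Its adjacency matrix is then $B+B^T$, where $B$ has row sums at most $r$ and column sums at most $\tau$. Its norm is thus at most $2\sqrt{r\tau}$. These coordinates contribute at most $4r\tau/\Sigma\le4/\tau$.

*Coordinates in $H$.* Here $(Ag)_v\le\min\{M,\tau d(v)\}$, so
$$\frac1{\Sigma^2}\sum_{v\in H}(Ag)_v^2\le\frac{\tau\eta M^2}{\Sigma^2}\le\frac\eta r\le\frac{2\eta}{\bar d}.$$
By (2), these coordinates contribute at most $2\beta$.

Thus (5) is at most $4\beta+4/\tau$. With (4), this gives $\mathbb E[1/K(S)]\le12\beta+9/\tau$. ∎

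**Theorem 4.** *On every connected graph of minimum degree at least $d$, and for $k\ge2$, Algorithm 3 satisfies*
$$\mathrm{MSE}\le\sigma^2\Big(\frac1{\lfloor k/2\rfloor d}+\frac1{\sqrt{nd}}\Big).$$

*Proof.* Take $\tau=\sqrt{nd}$ and $\eta=\mathbb P(Z\in H)$. The vector $\nu=\mathbb Eb_X$ is the distribution of $Z$, and $\nu_v\le d(v)/(nd)$. Hence $\nu_v\le1/\tau$ on $L$ and $\nu_v\le1/d$ everywhere, so $\|\nu\|^2\le1/\tau+\eta/d$. The $X_i$ are independent of the $Z_i$, so the weight vector $x$ of the output satisfies
$$\mathbb E\|x\|^2\le\frac{1-(1-\eta)^j}\tau+(1-\eta)^j\Big(\frac1{jd}+\frac1\tau+\frac\eta d\Big)\le\frac1\tau+\frac1{jd}.$$
The last step uses $(1-\eta)^j(1+j\eta)\le1$. ∎

### 4.2 Known Networks

Theorem 2 gives the sum of two error terms. With a well-chosen sample, the sum can be replaced asymptotically by the larger term.

**Theorem 5.** *For every $G\in\mathcal G(n,d)$ and $k\ge1$, some set $S$ of at most $k$ nodes satisfies*
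$$K(S)\ge\big(1-3(d/n)^{1/4}\big)K^*.$$

*Proof.* Put $\delta=(d/n)^{1/4}$ and $K_k=\max_{|S|\le k}K(S)$. We may assume $\delta<1/3$ and $K_k<K^*$. In particular, $\Delta<K^*$.

*Step 1: a concave relaxation.* For $\alpha\in\mathbb R^V$, define
$$\|\alpha\|_*=\sum_v|\alpha_v|\sqrt{d(v)},\qquad\Phi(\alpha)=2\cdot\mathbf 1^TA\alpha-\|A\alpha\|^2-\|\alpha\|_*^2/k.$$
For $\alpha\ne0$, draw $k$ independent nodes with probabilities $|\alpha_v|\sqrt{d(v)}/\|\alpha\|_*$. Let $y$ be the average of the corresponding vectors $\operatorname{sign}(\alpha_v)\|\alpha\|_*\,a_v/\sqrt{d(v)}$. Then $\mathbb Ey=A\alpha$ and $\mathbb E\|y\|^2\le\|A\alpha\|^2+\|\alpha\|_*^2/k$. By (1), $K_k\ge\Phi(\alpha)$.

*Step 2: optimality conditions.* Since $\Phi\to-\infty$ at infinity, it has a maximizer $\alpha$. Put $z=A\alpha$ and $s=\|\alpha\|_*/k$. Optimality under rescaling of $\alpha$ gives
$$\kappa:=\Phi(\alpha)=\|z\|^2+ks^2\le K_k<K^*.$$
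Optimality under a small change of $\alpha_v$ in either direction gives $|a_v^T(\mathbf 1-z)|\le s\sqrt{d(v)}$ for every $v$.

Let $\lambda$ be the spectral radius of $A$. Because $A$ is symmetric,
$$M=z^TAz+(\mathbf 1+z)^TA(\mathbf 1-z)\le\lambda\|z\|^2+s\sum_v\sqrt{d(v)}+s\|z\|\sqrt M.\tag{6}$$

*Step 3: the first two terms of (6) cannot both be large.* Let $\theta=\sum_{v\in\mathcal N(u)}d(v)$ be the largest row sum of $A^2$. Then $\lambda\le\sqrt\theta$. Applying Cauchy–Schwarz separately on $\mathcal N(u)$ and on its complement gives
$$\sum_v\sqrt{d(v)}\le\sqrt{\Delta M}+\sqrt{n(M-\theta)}.$$
We have $(K^*)^2\le kd\sqrt{nd}\le kM\delta^2$. Together with $s\le\sqrt{K^*/k}$ and $s\|z\|\le K^*/(2\sqrt k)$, this yields
$$s\sqrt{\Delta M}\le\delta M,\qquad s\|z\|\sqrt M\le\delta M/2.$$
Substitute into (6) and apply Cauchy–Schwarz once more:
$$\big(1-\tfrac32\delta\big)M\le\sqrt\theta\,\|z\|^2+\sqrt{M-\theta}\,\sqrt n\,s\le\sqrt M\sqrt{\|z\|^4+ns^2}.$$
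Finally, $\|z\|^2\le K^*\le\sqrt M$ and $K^*\le k\bar d$, so
$$1-3\delta\le\frac{\|z\|^4}M+\frac{ks^2}{k\bar d}\le\frac{\|z\|^2+ks^2}{K^*}=\frac\kappa{K^*}\le\frac{K_k}{K^*}.\qquad∎$$

**Summary of Statistical Analysis:** Every connected network supports an effective sample size of order $\min\{k\bar d,\sqrt M\}$, and random walk sampling achieves it. Small degeneracy raises the second term. The next section shows that these guarantees cannot be improved.

## 5 Lower Bounds and Extremal Networks

Since $\mathbb E_p(\bar f-p)^2\le1/(4n)$, every estimate satisfies
$$\sqrt{\mathbb E_p(T-\bar f)^2}\ge\sqrt{\mathbb E_p(T-p)^2}-\frac1{2\sqrt n}.\tag{7}$$
It therefore suffices to study estimation of $p$. We use the following standard facts, in which estimators may be randomized and TV denotes total variation distance.

- **(F1)** [12] The minimax MSE for estimating $p$ from $N$ Bernoulli($p$) samples is $1/(4(1+\sqrt N)^2)$.
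- **(F2)** (van Trees inequality with a cosine-squared prior [13].) For $N$ such samples and a closed interval $I\subset(0,1)$,
$$\sup_{p\in I}\mathbb E_p(T-p)^2\ge\Big(N\max_{p\in I}\frac1{p(1-p)}+\frac{4\pi^2}{|I|^2}\Big)^{-1}.$$
- **(F3)** (Two-point bound.) If the observations under $p$ and $p+\epsilon$ are within TV $3/4$, then every estimator has MSE at least $\epsilon^2/16$ at one of these two parameters.
- **(F4)** For $p,p'\in[1/4,3/4]$, the laws of $N$ samples under $p$ and $p'$ are within TV $C\sqrt N|p-p'|$.

### 5.1 Networks of Bounded Degree

**Lemma 6.** *Every graph satisfies*
$$\sqrt{R_k(G)}\ge\sqrt{R_k^+(G)}\ge\frac1{2\big(1+\sqrt{k(\Delta+1)}\big)}-\frac1{2\sqrt n}.$$

*Proof.* A mixed poll can be simulated from $k(\Delta+1)$ independent Bernoulli($p$) bits, by assigning a fresh bit to each node when its label is first needed. Apply (F1) and (7). ∎

Let $P_n^d$ be the graph on $\{1,\dots,n\}$ that joins distinct numbers differing by at most $d$. For $n>d$, its degrees lie in $[d,2d]$ and its degeneracy is $d$. Lemma 6 gives
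$$R_k^+(P_n^d)\ge\frac c{kd}\qquad\text{whenever }kd\le cn.\tag{8}$$

### 5.2 Masked Networks

Partition $V$ into a set $W$ of size $w$, a *mask* $B_0$ of size $r$, and blocks $B_1,\dots,B_h$ of size $\ell$. Choose disjoint nonempty sets $W_1,\dots,W_h\subset W$. Join every node of $W_i$ to every node of $B_i\cup B_0$, and allow any further edges inside $W$. Call the result a *masked network*.

In a masked network, all $n$ responses are functions of $f|_W$ and the sums
$$U_i=f(B_i)+f(B_0),\qquad1\le i\le h.$$
Increasing $p$ by $t/\ell$ adds about $t$ to each $f(B_i)$. The next lemma shows that one fluctuation of the mask can cancel all of these changes at once.

**Lemma 7.** *Let $\ell\ge16$, let $t$ be an integer with $0\le t\le\sqrt\ell$, and put $\epsilon=t/\ell$. Labelings $f$ and $f'$ of a masked network with parameters $1/2$ and $1/2+\epsilon$ can be coupled so that*
$$f'(B_0)=f(B_0)-t\qquad\text{and}\qquad f'(B_i)=f(B_i)+t\quad(1\le i\le h),$$
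*except with probability at most*
$$t\min\{1/2,\,r^{-1/2}\}+C\epsilon\sqrt{r+h/\ell}.$$
*One can also require $f'|_W=f|_W$, at an additional cost $C\epsilon\sqrt w$.*

*Proof.* Assume $t\ge1$. The parts of the partition are independent, so we couple them separately. The statement about $W$ is (F4).

For the mask, (F4) changes the parameter to $1/2$ at cost $C\epsilon\sqrt r$. By unimodality, shifting $\mathrm{Bin}(r,1/2)$ by one moves it in TV by its largest atom, which is at most $\min\{1/2,r^{-1/2}\}$. A shift by $t$ costs at most $t$ times this.

For the blocks, let $P$ be the law of $\mathrm{Bin}(\ell,1/2)$ and $Q$ the law of $\mathrm{Bin}(\ell,1/2+\epsilon)-t$. Both have mean $\ell/2$. Put $g=\sqrt{Q/P}$ on $\{0,\dots,\ell\}$. The Efron–Stein inequality for $\ell$ fair bits reads
$$\operatorname{Var}_Pg\le\frac12\sum_{x=0}^{\ell-1}P(x)(\ell-x)\big(g(x+1)-g(x)\big)^2.\tag{9}$$
Write $\xi=x-\ell/2$, and note that $t\le\ell/4$. For $|\xi|\le\ell/8$,
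$$\begin{aligned}\frac{g(x+1)^2}{g(x)^2}-1&=\frac{(\ell-x-t)(x+1)(\ell+2t)}{(x+t+1)(\ell-x)(\ell-2t)}-1\\&=\frac{t\,[\ell-4\xi(\xi+1)-2t(2\xi+1)]}{(x+t+1)(\ell-x)(\ell-2t)}.\end{aligned}$$
Since $t^2\le\ell$, this has absolute value at most $Ct(\ell+\xi^2)/\ell^3$. Using $|\sqrt\rho-1|\le|\rho-1|$ and $\mathbb E_Q\xi^4\le C\ell^2$, these values of $x$ contribute to (9) at most
$$C\ell\cdot\frac{t^2}{\ell^6}\,\mathbb E_Q(\ell+\xi^2)^2\le\frac{Ct^2}{\ell^3}.$$

For the other values of $x$, the identity $P(x)(\ell-x)=P(x+1)(x+1)$ bounds the summand by $\ell\,(Q(x)+Q(x+1))$. By Hoeffding's inequality, their total is at most $C\ell e^{-c\ell}$. The mass $Q(x<0)$ obeys the same bound.

The affinity $\mathcal H=\sum_x\sqrt{P(x)Q(x)}$ therefore satisfies
$$1-\mathcal H^2=\operatorname{Var}_Pg+Q(x<0)\le Ct^2/\ell^3.$$
Consequently
$$\mathrm{TV}(P^{\otimes h},Q^{\otimes h})^2\le1-\mathcal H^{2h}\le Cht^2/\ell^3=C\epsilon^2h/\ell,$$
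and a maximal coupling completes the proof. ∎

### 5.3 The Minimax Risk

**Theorem 8.** *Let $d\to\infty$ and $d/n\to0$. Uniformly in $k\ge1$,*
$$\max_{G\in\mathcal G(n,d)}R_k(G)=\frac{1+o(1)}{4\min\{kd,\sqrt{nd}\}}.$$

*Proof.* The upper bound follows from Theorem 5 and Lemma 1.

Suppose $kd\le\sqrt{nd}$. Take the $\lceil d/2\rceil$-th power of the $n$-cycle, which is regular of degree $d$ or $d+1$. Since $kd\to\infty$ and $kd=o(n)$, Lemma 6 gives the lower bound $(1-o(1))/(4kd)$.

It remains to construct a network on which even a census has risk at least $(1-o(1))/(4\sqrt{nd})$. Take a masked network with
$$\ell=r=\lfloor\sqrt n\rfloor,\qquad w_0=\lceil\sqrt{nd}\rceil+1,\qquad h=\lfloor(n-w_0)/\ell\rfloor-1.$$
Then $w_0\le w<w_0+\ell$ and, eventually, $1\le h\le\ell+2\le w$. Make $W$ a clique and each $W_i$ a single node. The graph is connected and $M\ge w(w-1)\ge nd$. Furthermore,
$$w=(1+o(1))\sqrt{nd},\qquad\ell=o(w),\qquad w=o(\ell^2).$$

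Fix $a>0$ and let $I=[1/2,\,1/2+a/\sqrt w]$. For $p\in I$, put $t=\lfloor\ell(p-1/2)\rfloor$ and $\tilde p=1/2+t/\ell$. The following hold uniformly over $I$.

1. We have $t/\sqrt\ell\le a\sqrt{\ell/w}=o(1)$. By Lemma 7, the law of $U=(U_i)$ under $\tilde p$ is within TV $o(1)$ of its law under $1/2$.
2. We have $|p-\tilde p|\le1/\ell=o(w^{-1/2})$. By (F4), the laws of $f|_W$ under $p$ and $\tilde p$ are within TV $o(1)$.

Given any poll $T$, build an estimator $T'$ from $w$ Bernoulli($p$) samples as follows. Use the samples as $f|_W$, draw $U$ independently from its law under $1/2$, run the poll, and project its output onto $I$. Because $f|_W$ and $U$ are independent, the simulated data are within TV $o(1)$ of the true data under $\tilde p$. The loss after projection is at most $a^2/w$. Hence
$$\mathbb E_p(T'-p)^2\le\mathbb E_{\tilde p}(T-p)^2+o(1/w).$$
By (F2), the supremum of the left side over $I$ is at least
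$$\frac{1-o(1)}{4w(1+\pi^2/a^2)}.$$
Both $|p-\tilde p|$ and $n^{-1/2}$ are $o(w^{-1/2})$. By (7), the same asymptotic bound holds for $R_k(G)$, for every $k$. Letting $a\to\infty$ proves the theorem. ∎

**Remark 1.** This extremal network has diameter three and is a good expander. The $W\times W$ block of its normalized adjacency matrix is within $1/(w-1)$ of a rank-one matrix. The set $V\setminus W$ is independent. By the Schur test with weights $\sqrt{d(v)}$, the off-diagonal block has norm at most $\sqrt{2\ell/(w-1)}$. Thus the second singular value is $O(d^{-1/4})$, and the absence of bottlenecks does not remove the limit.

### 5.4 Sparse Networks and Mixed Polls

The next two theorems use a masked network in which everyone has many friends. Given $d\le r\le\ell\le n/3$, define $\Gamma(\ell,r)$ by taking
$$|W_i|=d,\qquad h=\Big\lfloor\frac{n-r}{\ell+d}\Big\rfloor.$$
Fewer than $2\ell$ nodes are left over. Put them in $W$ and join each of them to all of $W_1$. Add no other edges.

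This graph is connected, has minimum degree at least $d$, and has at most $nd+hdr\le2nd$ edges. Deleting first the blocks and leftover nodes, then the sets $W_i$, and then the mask shows that its degeneracy is at most $r$. Also
$$h\le w\le nd/\ell+2\ell.\tag{10}$$

**Theorem 9.** *There is an absolute constant $c>0$ with the following property. Let $d\le cn$, $d\le r\le\sqrt{nd}$ and $k\ge1$ be integers. The maximum of $R_k(G)$ over graphs in $\mathcal G(n,d)$ of degeneracy at most $r$ is*
$$\Theta\Big(\frac1{kd}+\frac{r^{1/3}}{(nd)^{2/3}}\Big).$$
*The lower bound holds on graphs with minimum degree at least $d$ and average degree at most $4d$.*

*Proof.* The upper bound is Theorem 3. Put $\tau=(nd)^{2/3}r^{-1/3}$, so that $\tau\le n(d/n)^{1/3}$. If $kd\le\tau$, use (8). It remains to prove a lower bound $\Omega(1/\tau)$ valid for all $k$.

Let $\Lambda\geq16$ be a large absolute constant, and take $\Gamma(\ell,r)$ with
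$$\ell=\lceil\Lambda(ndr)^{1/3}\rceil,\qquad t=\max\{1,\lfloor\sqrt r/2\rfloor\},\qquad\epsilon=t/\ell.$$
Since $r^2\le nd$, we have $\ell\ge\Lambda r$. For small enough $c$ we also have $\ell\le n/3$. Moreover, $\sqrt r/4\le t\le\sqrt r$ and $t\min\{1/2,r^{-1/2}\}\le1/2$. By (10),
$$\epsilon^2(r+w)\le\frac r{\ell^2}\Big(3\ell+\frac{nd}\ell\Big)\le\frac3\Lambda+\frac1{\Lambda^3}.$$
For large $\Lambda$, Lemma 7 therefore couples the parameters $1/2$ and $1/2+\epsilon$ so that all $n$ responses agree with probability at least $1/4$. By (F3), the risk of estimating $p$ is at least $\epsilon^2/16=\Omega(1/\tau)$. Since $\tau\le c^{1/3}n$, inequality (7) transfers this bound to $\bar f$ when $c$ is small enough. ∎

For $d=r=1$ the examples are trees. Planar graphs have degeneracy at most five. Both classes therefore have minimax risk $\Theta(1/k+n^{-2/3})$ for large $n$. Taking $r=\lfloor\sqrt{nd}\rfloor$ shows that, for $d\le cn$, Algorithm 3 is optimal up to a constant on graphs of minimum degree at least $d$.

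**Theorem 10.** *There is an absolute constant $c>0$ such that, for $1\le d,k\le cn$,*
$$\max_{G\in\mathcal G(n,d)}R_k^+(G)=\Theta\Big(\frac1{k+\min\{kd,\sqrt{nd}\}}\Big).$$
*The lower bound holds on graphs with minimum degree at least $d$ and average degree at most $4d$.*

*Proof.* For the upper bound, use the better of Algorithm 1 and intent polling, whose MSE is at most $1/(4k)$. If $kd\le\sqrt{nd}$, the lower bound is (8). It remains to prove the bound $\Omega(1/(k+\sqrt{nd}))$.

Let $\gamma$ be a small absolute constant, and take $\Gamma(\ell,\ell)$ with
$$\ell=\lceil10k+\sqrt{nd}\rceil,\qquad t=\lfloor\gamma\sqrt\ell\rfloor,\qquad\epsilon=t/\ell.$$
By choosing $c$ small after $\gamma$, we may assume that $\ell$ is large and $\ell/n$ is small. We have $h\le\ell$ and $w\le3\ell$.

Use the coupling of Lemma 7, including agreement on $W$. Call it *good* if it succeeds and all the sums $f(B_i)$ and $f'(B_i)$, for $0\le i\le h$, lie in $[0.4\ell,0.6\ell]$. By Lemma 7 and Hoeffding's inequality, it is good except with probability at most $C\gamma+C\ell e^{-\ell/200}$.

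Fix good values of these sums and of the labels on $W$, and fix the poll's randomness. All NEP responses are now determined and are equal under the two parameters. Under either parameter, the labels within each $B_i$ are uniformly arranged given their sum, independently across $i$.

Suppose the poll asks a new member of a set $B_i$ with sum $s$, having already seen $j\le\ell/10$ of its labels, of which $j'$ were ones. The new label is one with probability
$$\frac{s-j'}{\ell-j}\in[0.3,\,2/3].$$
Under the two parameters these probabilities differ by $t/(\ell-j)\le2\epsilon$. Each query therefore contributes at most $C\epsilon^2$ to the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, the conditional laws of the transcript are within TV $C\epsilon\sqrt k\le C\gamma$.

By convexity of TV, the unconditional laws are within $C\gamma+C\ell e^{-\ell/200}\le3/4$. Now (F3) and (7) give risk $\Omega(\epsilon^2)=\Omega(1/\ell)$. ∎

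## 6 Discussion of the Results

### 6.1 Comparison with Plain Averaging

Suppose $k$ respondents are drawn independently with the distribution of a random node $J$, and their responses are averaged. Lemma 1 gives
$$\mathrm{MSE}=\sigma^2\Big(\frac1k\,\mathbb E\frac1{d(J)}+\frac{k-1}k\|\mathbb Eb_J\|^2-\frac1n\Big).\tag{11}$$
The proof of [1, Theorem 3] obtains only the first term, because it treats the responses as independent. They are independent given the labels, but with one shared draw of labels they are correlated. Theorem 8 shows that no change of algorithm can restore the formula $\sigma^2/(k\bar d)$ on all networks once $k\gg\sqrt{n/d}$.

The omitted term can also reverse the ordering asserted in that theorem. Join a root to $h$ nodes, and give each of these two leaves. Add one edge between two sibling leaves so that the graph is not bipartite. As $h\to\infty$, only the root contributes to $\|\mathbb Eb_J\|^2$, and the limits are as follows.

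| Respondent $J$ | $\mathbb E[1/d(J)]$ | Weight of the root in $\mathbb Eb_J$ | $k\cdot\mathrm{MSE}/\sigma^2$ |
|---|---|---|---|
| $X$ (naive NEP) | $7/9$ | $1/9$ | $7/9+(k-1)/81$ |
| $Y$ (random walk) | $1/2$ | $1/6$ | $1/2+(k-1)/36$ |
| $Z$ (friend of a random node) | $4/9$ | $2/9$ | $4/9+4(k-1)/81$ |

For $0<p<1$, any fixed $k\ge20$ and large $h$, both friendship paradox estimates of [1] are worse than naive NEP. All three errors stay bounded away from zero as $k$ grows. On the same graph, Algorithm 1 has error $O(1/k+n^{-1/2})$.

### 6.2 The Role of the Friendship Paradox

Sampling friends is nevertheless essential in the worst case. Consider the complete bipartite graph with sides of sizes $d\le cn$ and $n-d$. With probability at least $1/2$, all of $k\le n/(2d)$ uniformly sampled nodes lie on the larger side. Their responses then depend on only $d$ labels.

By (F1) and (7), every estimator based on these responses alone has risk $\Omega(1/d)$. Algorithm 3 adds a single step to a friend and achieves $O(1/(kd)+1/\sqrt{nd})$. The step finds the hubs whose labels would otherwise dominate the poll.

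## 7 Conclusion

For i.i.d. labels and $1\ll d\ll n$, the best guarantee for $k$ NEP responses equals, asymptotically, that of $\min\{kd,\sqrt{nd}\}$ direct responses. Small degeneracy raises the ceiling by an amount determined in Theorem 9. For $\sqrt{nd}\le k\le cn$, collecting both kinds of answer improves the worst-case error of intent polling by at most a constant factor.

These are worst-case statements, and particular networks can be much easier to poll. The sharp constants for bounded degree $d$, for bounded degeneracy and for mixed polls remain open.

## References

[1] B. Nettasinghe and V. Krishnamurthy, "'What do your friends think?': Efficient polling methods for networks using friendship paradox," *IEEE Trans. Knowl. Data Eng.*, 33(3):1291–1305, 2021. Theorem numbers refer to arXiv:1802.06505.

[2] S. L. Feld, "Why your friends have more friends than you do," *Amer. J. Sociology*, 96, 1991.

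[3] A. Dasgupta, R. Kumar and D. Sivakumar, "Social sampling," *Proc. KDD*, 2012.

[4] S. Díaz-Aranda, J. M. Ramírez, M. Daga, J. P. Champati, J. Aguilar, R. E. Lillo and A. Fernández Anta, "Error bounds for the network scale-up method," arXiv:2407.10640.

[5] K. Dasaratha and K. He, "Aggregative efficiency of Bayesian learning in networks," arXiv:1911.10116.

[6] Y. Babichenko and D. Garber, "Learning of optimal forecast aggregation in partial evidence environments," arXiv:1802.07107.

[7] S. Roch and K. Rohe, "Generalized least squares can overcome the critical threshold in respondent-driven sampling," *Proc. Natl. Acad. Sci. USA*, 115, 2018.

[8] T. Eden and W. Rosenbaum, "On sampling edges almost uniformly," *Proc. SOSA*, 2018.

[9] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[10] O. Favaron, M. Mahéo and J.-F. Saclé, "Some eigenvalue properties in graphs (conjectures of Graffiti II)," *Discrete Math.*, 111, 1993.

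[11] T. P. Hayes, "A simple condition implying rapid mixing of single-site dynamics on spin systems," *Proc. FOCS*, 2006.

[12] J. L. Hodges and E. L. Lehmann, "Some problems in minimax point estimation," *Ann. Math. Statist.*, 21, 1950.

[13] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1, 1995.
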